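# A recursive scaling technique for the weighted analytic center, with bit complexity nearly linear in the precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a polytope $P=\{x: Ax\ge b\}$ with $m$ constraints, $n$ variables and integer data, together with positive integer weights $w_i\le W$. Atkinson and Vaidya find the minimizer of $-\sum_i w_i\ln(a_i^{T}x-b_i)$ with $O(\sqrt m\log W)$ Newton steps and $O((m^{1.5}n+mn^2)\log W)$ arithmetic operations. The operands may need $\Omega(\log W)$ bits, so the resulting time bound is quadratic in $\log W$.

We make this dependence nearly linear. Suppose that the data are at most $2^B$ in absolute value, that $P\subseteq[-2^B,2^B]^n$, and that some point has all slacks at least $2^{-B}$. Put $L=B+\log_2(mW/\epsilon)$. We minimize the barrier to within $\epsilon$ in an expected $\tilde O(mn^{\omega-1}L)$ *bit* operations, for any constant $\omega\le 3$ exceeding the exponent of matrix multiplication. Up to logarithmic factors, this is the cost of forming one Hessian at full precision. A deterministic version uses $\tilde O(\min\{m^2n^{\omega-2},\,m^{1.5}n+mn^{\omega-1}\}L)$ bit operations. Corresponding bounds follow for linear programs over bounded full dimensional polytopes.

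## 1. Introduction

Let $P=\{x\in\mathbb R^n: Ax\ge b\}$ be bounded and full dimensional, and write $s_i(x)=a_i^Tx-b_i$ for its $m$ slacks. Given positive weights, the *weighted analytic center* $x^*$ is the minimizer of

$$F(x)=-\sum_{i=1}^m w_i\ln s_i(x).$$

Atkinson and Vaidya [2] compute it by the scaling method of Edmonds and Karp [9]. Starting from the unweighted center, they bring in the binary digits of the weights one at a time. Each digit costs $O(\sqrt m)$ Newton steps and $O(m^{1.5}n+mn^2)$ arithmetic operations. Linear programming is the case of one exponentially large weight.

The arithmetic cost of gaining one digit has since been much reduced, chiefly for linear programming. Lee and Sidford [16] replaced $\sqrt m$ steps by about $\sqrt n$. Cohen, Lee and Song [8] reached the then current cost of multiplying two $m\times m$ matrices. Their bound was derandomized in [4] and extended to separable convex objectives in [17]. For tall matrices, about $mn+n^{2.5}$ operations suffice for linear programs [5, 6], and about $mn+n^6\sqrt m$ for more general objectives [19]. Most recently, Jiang, Kyng and Zöcklein [13] matched the cost of $m\times m$ matrix multiplication whatever its exponent may be.

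These bounds charge one unit for an operation on real numbers, and a small example shows what that conceals. Take the square $0\le x_1+x_2\le1$, $0\le x_1-x_2\le 1$, with weight $W$ on $x_1+x_2\ge0$ and weight 1 elsewhere. At the center the opposite side has slack $1/(W+1)$, and the Hessian is

$$\begin{pmatrix}h+8&h-8\\ h-8&h+8\end{pmatrix},\qquad h=\frac{(W+1)^3}{W}.$$

Relative errors of order $W^{-2}$ can make this matrix singular. A method that stays in the given coordinates therefore works with $\Omega(\log W)$-bit numbers through $\Omega(\log W)$ rounds. Here one rotation would cure the trouble. In general the thin directions change with the weights and are not known in advance.

This is the source of the factor $L^2$ in the bit complexity of the classical interior point methods [14, 25]. The finite precision analysis of the newer methods by Ghadiri, Peng and Vempala [10] likewise contains a product of two logarithms. Strongly polynomial methods avoid the issue for linear programs, but they restrict the matrix [24] or have very high degree [26], and they do not treat general weights.

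We count bit operations on a random access machine with logarithmic cost. The notation $\tilde O$ hides powers of $\log m$ and of the logarithm of the precision. Let $\omega\in(2,3]$ be a constant such that $n\times n$ matrices of $p$-bit integers can be multiplied in $\tilde O(n^\omega p)$ bit operations. Any constant above the exponent of matrix multiplication qualifies, since recursion on a fixed bilinear scheme lengthens the integers by $O(\log n)$ bits. Recent preprints bound that exponent by $9/4$ [21, 22]. We use the standard nearly linear algorithms for scalar arithmetic and elementary functions [7].

**Theorem 1.** *Let $A$ and $b$ have integer entries of absolute value at most $2^B$, where the positive integer $B$ is given. Assume that $P\subseteq[-2^B,2^B]^n$ and that some point has all slacks at least $2^{-B}$. Let the weights be integers in $[1,W]$, let $\epsilon\le1$ be a power of $2$, and put $L=B+\log_2(mW/\epsilon)$. An interior point $x$ with $F(x)-F(x^*)\le\epsilon$ can be found*

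*(a) by a randomized algorithm that never errs, in an expected $\tilde O(mn^{\omega-1}L)$ bit operations;*

*(b) deterministically, in $\tilde O(QL)$ bit operations, where $Q=\min\{m^2n^{\omega-2},\ m^{1.5}n+mn^{\omega-1}\}$.*

No starting point is needed. When $L=O(\log W)$, even the deterministic count of bit operations is, up to logarithms, at most the count of real operations in [2]. If the methods of [13] and [5] are granted a working precision of $O(L)$ bits, their bounds become about $m^\omega L^2$ and $(mn+n^{2.5})L^2$. Part (a) gains at least a factor $L$ over the first and $L/n^{\omega-2}$ over the second. In exact linear programming $L$ is typically at least $n$, so both gains are polynomial. For very tall linear programs with $L<n^{\omega-2}$ we claim no gain.

The main idea is that, in suitable coordinates, the next $k$ rounds of scaling depend only on the leading $O(k\log m)$ bits of the data. We perform the first $k/2$ rounds on shortened data, apply the resulting change of coordinates to the longer data, shorten again, and perform the other $k/2$. This pattern is borrowed from the Knuth–Schönhage algorithm for greatest common divisors [23], which has also been adapted to lattice reduction [20]. It differs from iterative refinement for linear programs [12] in that the matrix itself is transformed.

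The recursion ends in single rounds on numbers of $O(\log m)$ bits. For these we use the reduction in [13] of a long step to a nonlinear equation with an $\ell_1$-bounded solution, extended to weights. As in [13], the equation is solved by mirror descent. Our iteration follows a deterministic trajectory, which makes rounding errors easy to control.

## 2. The algorithm

We scale the excess of each weight over 1. A *stage* replaces every weight $w_i$ by $2w_i-1$. Thus $K$ stages lead from the weights $1+2^{-K}(w_i-1)$ to the weights $w_i$.

With large weights, the gradient of $F$ is a sum of large terms that nearly cancel, and it would not survive rounding of the data. We therefore store it separately. Unmarked norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

**Definition.** An *instance* is a triple $\mathcal I=(C,\gamma,g)$, where $C\in\mathbb R^{m\times n}$ has rows $c_i^T$, $\gamma\in(0,1]^m$ and $g\in\mathbb R^n$. Its weights, relative slacks and barrier are

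$$w_i=\gamma_i^{-2},\qquad \rho_i(x)=1+\gamma_ic_i^Tx,\qquad G(x)=g^Tx+\sum_i w_i\bigl(\rho_i(x)-1-\ln\rho_i(x)\bigr).$$

The instance is *normal* if $\|g\|\le 1/10$ and $\|C^TC-I\|_F\le1/10$.

We have $\nabla G(0)=g$ and $\nabla^2G(0)=C^TC$. Every barrier $F$ with weights at least 1 has this form, up to a constant, once the origin is moved to an interior point $x^0$. One takes $c_i=\sqrt{w_i}\,a_i/s_i(x^0)$ and $g=\nabla F(x^0)$.

After $k$ stages the barrier becomes

$$G^{(k)}=2^kG+(2^k-1)\sum_i\ln\rho_i .$$

Let $x$ have all $\rho_i(x)>0$, and let $T$ be an $n\times n$ matrix. With $\theta_i=(2^k-(2^k-1)\gamma_i^2)^{1/2}\ge1$, define $\mathcal I[k,x,T]=(C',\gamma',g')$ by

$$c_i'=\frac{\theta_iT^Tc_i}{\rho_i(x)},\qquad \gamma_i'=\frac{\gamma_i}{\theta_i},\qquad g'=T^T\Bigl(2^kg+\sum_i\frac{2^kc_i^Tx+(2^k-1)\gamma_i}{\rho_i(x)}\,c_i\Bigr).\tag{1}$$

This instance has weights $1+2^k(w_i-1)$, relative slacks $\rho_i(x+Ty)/\rho_i(x)$, and gradient $T^T\nabla G^{(k)}(x)$ at $y=0$. Its barrier is therefore $G^{(k)}(x+Ty)-G^{(k)}(x)$. An instance is determined by its weights, relative slacks and gradient, so

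$$\mathcal I[k_1,x_1,T_1][k_2,x_2,T_2]=\mathcal I[k_1+k_2,\ x_1+T_1x_2,\ T_1T_2].\tag{2}$$

In Section 5 we fix a power of two $M$ with $m\le M\le m^{O(1)}$, and a constant $\alpha$.

**Definition.** A pair $(x,T)$ is a *good $k$-move* for $\mathcal I$ if its entries are multiples of $M^{-k}$,

$$1+\|x\|+\|T\|_F\le M^k,\qquad \rho_i(x)\ge M^{-k}\ \text{ for all } i,$$

and $\mathcal I[k,x,T]$ is normal.

The following procedure receives a power of two $k$ and an instance $\tilde{\mathcal I}$ whose entries are within $M^{-\alpha k}$ of those of a normal instance $\mathcal I$. It returns a good $k$-move for $\mathcal I$ itself. To *shorten* an instance is to round it, with error at most $\frac12M^{-\alpha k/2}$, to $O(k\log m)$ bits, keeping $\gamma$ in $(0,1]^m$.

**Advance$(\tilde{\mathcal I},k)$.**

*Step 1.* If $k=1$, return the move supplied by Theorem 3 below.

*Step 2.* Shorten $\tilde{\mathcal I}$ and call Advance on the result with $k/2$. Let $(x_1,T_1)$ be returned.

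*Step 3.* Evaluate $\tilde{\mathcal I}[k/2,x_1,T_1]$ from the unshortened $\tilde{\mathcal I}$. Shorten it and call Advance on the result with $k/2$. Let $(x_2,T_2)$ be returned.

*Step 4.* Return $(x_1+T_1x_2,\ T_1T_2)$, computed exactly.

**Initialization.** We apply Advance to a polytope whose unweighted center is nearly known. Put

$$R=2^{B+1},\quad U=2^{2B+8}m^2,\quad \mu=\frac{2(n+4)}{\epsilon},\quad \Sigma=\mu mW+2n,\quad \nu=(\Sigma U)^3 .$$

In the variables $(x,\xi)\in\mathbb R^{n+1}$, let $\hat F$ be the barrier with the following constraints and weights.

| Constraint | Weight |
|---|---|
| $s_i(x)+\xi\ge0$, for $i\le m$ | $\mu w_i$ |
| $R\pm x_j\ge0$, for $j\le n$ | $1$ |
| $\xi\ge0$ | $1$ |
| $(m+2)U-(m+1)\xi\ge0$ | $\nu$ |

Let $K$ be the least power of two with $2^K\ge400m\nu$, so that $K=O(L)$. Replace each of these weights $v$ by $1+2^{-K}(v-1)$. Put the origin at $(0,U)$ and change coordinates to obtain a normal instance, as shown in Section 5. Call Advance with $k=K$, map the returned point back to $(x,\xi)$, and output $x$.

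Since $m\ge n+1$, the new polytope has at most $3m$ constraints. The change of dimensions does not affect our bounds. In discussing an instance we continue to call its dimensions $m$ and $n$, with $m\ge\max\{n,2\}$.

## 3. The functions $\Psi$ and $D$

Suppose that $C$ has rank $n$ and that $G$ has a minimizer $x^*$. Write $t^*=Cx^*$ and $\rho_i^*=\rho_i(x^*)$. We use two measures of the distance to $x^*$.

**Definition.**

$$\Psi(x)=\nabla G(x)^T(\nabla^2G(x))^{-1}\nabla G(x),\qquad D(x)=\mathcal D(Cx),$$

where, for vectors $t$ with all $1+\gamma_it_i>0$,

$$\mathcal D(t)=\sum_i\frac{(t_i-t_i^*)^2}{(1+\gamma_it_i)\rho_i^*}=\sum_iw_i\Bigl(\lambda_i+\frac1{\lambda_i}-2\Bigr),\qquad \lambda_i=\frac{1+\gamma_it_i}{\rho_i^*}.$$

The second expression shows that $\mathcal D$ is convex. Both $\Psi$ and $D$ are invariant under affine changes of coordinates. A normal instance has $\Psi(0)\le1/90$. We will also need the elementary bound

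$$|\lambda-1/\lambda|=\sqrt{a(a+4)}\le a+2\sqrt a,\qquad\text{where } a=\lambda+1/\lambda-2.\tag{3}$$

**Lemma 1.** *Let $x$ be in the domain of $G$, and write $D=D(x)$ and $\Psi=\Psi(x)$. Then*

*(i) $D=\nabla G(x)^T(x-x^*)\ge G(x)-G(x^*)$;*

*(ii) $1/(D+2)\le\rho_i(x)/\rho_i^*\le D+2$ for all $i$;*

*(iii) $\Psi$ and $(x-x^*)^T\nabla^2G(x)(x-x^*)$ are both at most $D(D+2)$;*

*(iv) $D\le\Psi\cdot(D+2)$.*

**Proof.** Let $t=Cx$ and $\rho_i=\rho_i(x)$. Then $\nabla G(x)=g+\sum_ic_it_i/\rho_i$ and $\nabla^2G(x)=\sum_ic_ic_i^T/\rho_i^2$. Subtracting $\nabla G(x^*)=0$ gives

$$\nabla G(x)=\sum_i\frac{c_i}{\rho_i}\cdot\frac{t_i-t_i^*}{\rho_i^*}.\tag{4}$$

Together with convexity this proves (i). Part (ii) holds because $w_i\ge1$.

Let $D_i$ be the $i$th term of $D$. The quadratic form in (iii) equals $\sum_iD_i/\lambda_i$. By (4), $\Psi$ is the squared length of an orthogonal projection of the vector with entries $(t_i-t_i^*)/\rho_i^*$, so $\Psi\le\sum_iD_i\lambda_i$. Now (ii) gives (iii). Finally, (i), (iii) and the Cauchy–Schwarz inequality give $D^2\le\Psi D(D+2)$. □

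The next lemma bounds the effect of one stage.

**Lemma 2.** *If $\mathcal I$ is normal, then $G^{(1)}$ has a minimizer, and the function $D$ belonging to $G^{(1)}$ satisfies $D(0)\le3m$.*

**Proof.** Write $g=C^Te$ with $e=C(C^TC)^{-1}g$, so that $\|e\|\le1/9$. Up to a constant,

$$G^{(1)}=\sum_i\bigl(2(w_i+e_i\sqrt{w_i})\rho_i-(2w_i-1)\ln\rho_i\bigr).$$

Here $w_i+e_i\sqrt{w_i}$ and $2w_i-1$ are positive, and $C$ has rank $n$. Hence the level sets are compact and a minimizer $x^*$ exists.

Since $\nabla^2G^{(1)}(0)\succeq C^TC$, Lemma 1(iii) gives $\|Cx^*\|\le D(0)+1$. By Lemma 1(i),

$$D(0)=-2g^Tx^*+\sum_i(1-\rho_i(x^*))\le\tfrac29(D(0)+1)+m .$$

The bound follows. □

Our inner iterations produce a vector $t$ that is only close to the column space of $C$. Halving the step absorbs the discrepancy.

**Lemma 3.** *Let $t$ be in the domain of $\mathcal D$, and let $\|e\|_\infty\le\delta\le1/10$. Then $(t+e)/2$ is in the domain, and*

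$$\mathcal D\bigl(\tfrac12(t+e)\bigr)\le\tfrac12(1+3\delta)\bigl(\mathcal D(0)+\mathcal D(t)\bigr)+2\delta m .$$

**Proof.** Fix a coordinate and omit its index. Let $\lambda$ and $a$ be the quantities in (3) at $t/2$, and put $d=wa$. Since $1+\gamma t/2>1/2$, adding $e/2$ multiplies $\lambda$ by $1+\zeta$, where $|\zeta|\le\delta/\sqrt w$. The term $d$ changes by

$$w\zeta\Bigl(\lambda-\frac1\lambda\Bigr)+\frac{w\zeta^2}{\lambda(1+\zeta)}\le\delta(d+2\sqrt d)+2\delta^2(d+2)\le3\delta d+2\delta .$$

Sum over the coordinates and use $\mathcal D(t/2)\le(\mathcal D(0)+\mathcal D(t))/2$. □

## 4. Taking long steps with short numbers

Call a dyadic rational *short* if it has $O(\log m)$ bits. In this section we reduce $D$ from $3m$ to $2m$ using short numbers only. The linear algebra is done by the iteration of Björck and Bowie [3].

**Lemma 4.** *For every constant $\kappa\ge1$ there is a constant $\kappa'$ with the following property. Suppose the singular values of $C$ lie in $[m^{-\kappa},m^\kappa]$ and its entries are known to within $m^{-\kappa'}$. Then a matrix $T$ of short numbers with $\|T^TC^TCT-I\|_F\le m^{-\kappa}$ can be found deterministically in $\tilde O(mn^{\omega-1})$ bit operations.*

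**Proof.** Start from $T=2^{-\lceil\kappa\log_2m\rceil}I$ and repeat $T\leftarrow T(3I-T^TC^TCT)/2$, rounding each time.

An exact step replaces each singular value $\sigma$ of $CT$ by $\sigma(3-\sigma^2)/2$. This map takes $[0,1.1]$ into $[0,1]$ and is increasing on $[0,1]$. It multiplies $\sigma\le1/2$ by at least $11/8$. On $[1/2,1.1]$ it multiplies $|1-\sigma|$ by at most $5/8$.

While $\|CT\|\le1.1$ we have $\|T\|\le1.1m^\kappa$. The error that one step makes in $CT$, and hence in its singular values, can therefore be kept below any fixed power of $1/m$. After $O(\log m)$ steps all singular values are within $m^{-\kappa-3}$ of 1. □

Since $(C^TC)^{-1}=T(T^TC^TCT)^{-1}T^T$, a larger choice of $\kappa$ also yields this inverse to within any fixed power of $1/m$.

For the rest of the section, assume that $C$ is as in Lemma 4, that $G$ has a minimizer, and that $D(0)\le3m$. Lemma 1(iii) then gives $\|g\|\le m^{O(1)}$.

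For $z\in\mathbb R^m$ put

$$\varphi_i(z)=\frac{\gamma_iz_i^2}{2+\sqrt{4+\gamma_i^2z_i^2}},\qquad t(z)=\frac{z+\varphi(z)}2,\qquad\tau(z)=\frac{z-\varphi(z)}2 .$$

Then $t_i$ is the unique solution of $z_i=t_i+t_i/(1+\gamma_it_i)$ with $1+\gamma_it_i>0$, and $\tau_i=t_i/(1+\gamma_it_i)$. With $V=(C^TC)^{-1}C^T$ and $v=(C^TC)^{-1}g$, define the residual

$$r(z)=t(z)+C\bigl(v-V\varphi(z)\bigr).$$

Let $z^*$ be the point with $t(z^*)=t^*$. The next lemma is the weighted form of observations in [13].

**Lemma 5.** *We have $\|z^*\|_1\le7m$, and for every $z$,*

$$r(z)^T(z-z^*)=\|r(z)\|^2+\mathcal D(t(z)).$$

**Proof.** Since $z_i^*=\sqrt{w_i}(\rho_i^*-1/\rho_i^*)$, inequality (3) gives $\|z^*\|_1\le D(0)+2\sqrt{mD(0)}\le7m$.

Let $\Pi=CV$, an orthogonal projection, and let $\tau^*=\tau(z^*)$. Optimality means $g=-C^T\tau^*$, and $\Pi t^*=t^*$. Therefore

$$r=(I-\Pi)(t-t^*)+\Pi(\tau-\tau^*).$$

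The inner product with $z-z^*=(t-t^*)+(\tau-\tau^*)$ is $\|r\|^2+(t-t^*)^T(\tau-\tau^*)$. The last term is $\mathcal D(t)$. □

We apply mirror descent to $r$ with the mirror map $z=\sinh u$ of [11]. Coordinates are updated lazily on a dyadic schedule, as in robust interior point methods [6, 18].

Let $\ell$ and $\bar m$ be the least powers of two with $\ell\ge100\log_2m$ and $\bar m\ge m$. Set

$$\eta=\frac1{\bar m\ell^2},\qquad J=\bar m\ell^4,\qquad\Phi(u)=\sum_i\cosh u_i .$$

We keep a vector $u^j$ and an approximate copy $\bar u^j$, both initially zero. Put $\bar z^j=\sinh\bar u^j$, $t^j=t(\bar z^j)$ and $r^j=r(\bar z^j)$. Let $\tilde C,\tilde V,\tilde v,\tilde t^j,\tilde\varphi^j$ be short approximations to $C,V,v,t^j,\varphi(\bar z^j)$. For $0\le j<J$ the iteration is

$$v^j=\tilde v-\tilde V\tilde\varphi^j,\qquad\tilde r^j=\tilde t^j+\tilde Cv^j,\qquad u^{j+1}=u^j-\eta\tilde r^j,\tag{5}$$

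with no further rounding. As long as $\Phi(\bar u^j)\le8m\ell$, all these quantities are bounded by $m^{O(1)}$. So are the derivatives of $t_i^j$ and $\varphi_i(\bar z^j)$ with respect to $\gamma_i$ and $\bar u_i^j$. If the instance is known to within a sufficiently small fixed power of $1/m$, we can thus choose the approximations so that

$$\|\tilde r^j-r^j\|\le\ell^{-4},\qquad\|\tilde r^j-t^j-Cv^j\|\le\ell^{-4}.\tag{6}$$

It remains to say when the copy changes. To *refresh* coordinate $i$ is to set $\bar u_i=u_i$ and to recompute $\tilde t_i$, $\tilde\varphi_i$ and an integer $d_i$ with

$$\ell^3\sqrt{\cosh\bar u_i}\le d_i\le2\ell^3\sqrt{\cosh\bar u_i}.$$

All coordinates are refreshed at time 0. An interval $[j',j]\subseteq[0,J]$ is *dyadic* if $j-j'$ is a power of two dividing $j$. At time $j$, before $\tilde r^j$ is formed, we refresh $i$ if there is a dyadic interval $[j',j]$ such that $i$ was not refreshed strictly between $j'$ and $j$ and

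$$d_i\,|u_i^j-u_i^{j'}|>1.\tag{7}$$

The time since the last refresh of $i$ splits into at most $2\log_2J+2\le\ell$ dyadic intervals, and (7) failed on each. Hence

$$|u_i^j-\bar u_i^j|\le\ell^{-2}\big/\sqrt{\cosh\bar u_i^j}.\tag{8}$$

**Lemma 6.** *For all $j\le J$ we have $\Phi(u^j)\le4m\ell$ and $\Phi(\bar u^j)\le8m\ell$. Moreover,*

$$\eta\sum_{j<J}\Bigl(\tfrac12\|r^j\|^2+\mathcal D(t^j)\Bigr)\le2m\ell .$$

**Proof.** Let $E(u)=\Phi(u)-u^Tz^*+m\ell$. Since $\|u\|_\infty\le\ln(2\Phi(u))$, Lemma 5 gives

$$u^Tz^*\le7m\ln(2\Phi(u))\le7m\ln(28m)+\tfrac12\Phi(u).$$

Thus $E\ge\Phi/2$. We show that $E(u^j)\le2m\ell$ implies

$$E(u^{j+1})-E(u^j)\le-\eta\Bigl(\tfrac12\|r^j\|^2+\mathcal D(t^j)\Bigr)+\eta m\ell^{-2}.\tag{9}$$

Omit $j$ and put $z=\sinh u$. We have $\Phi(u)\le4m\ell$, and (8) gives $\Phi(\bar u)\le8m\ell$. Hence (6) applies. By Lemma 5, $\|r\|\le\|\bar z-z^*\|\le9m\ell$, so $\eta\|\tilde r\|\le1$. For $|\delta|\le1$ we have $\cosh(y+\delta)\le\cosh y+\delta\sinh y+\delta^2\cosh y$. The left side of (9) is therefore at most

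$$-\eta\,\tilde r^T(z-z^*)+\eta^2\Phi(u)\|\tilde r\|^2 .$$

By (8), $\|z-\bar z\|^2\le4\ell^{-4}\Phi(\bar u)\le32m\ell^{-3}$. Also $\|z-z^*\|\le5m\ell$. Lemma 5 at $\bar z$ and (6) now give

$$\tilde r^T(z-z^*)\ge\|r\|^2+\mathcal D(t)-\|r\|\,\|z-\bar z\|-5m\ell^{-3}\ge\tfrac34\|r\|^2+\mathcal D(t)-37m\ell^{-3}.$$

Finally,

$$\eta\Phi(u)\|\tilde r\|^2\le\frac8\ell\bigl(\|r\|^2+\ell^{-8}\bigr)\le\tfrac14\|r\|^2+m\ell^{-3}.$$

Since $\ell\ge128$, these estimates prove (9). As $E(0)=m+m\ell$ and $J\eta=\ell^2$, induction and summation of (9) prove the lemma. □

There are more than $m$ iterations, so we cannot afford to form $\tilde r^j$ afresh in each of them.

**Lemma 7.** *The sum $\sum_{j<J}v^j$ can be computed deterministically in $\tilde O(Q)$ bit operations. With probability at least $1-m^{-\kappa}$, it can be computed in $\tilde O(mn^{\omega-1})$ bit operations.*

**Proof.** All numbers below are short. By Lemma 4, preparing $\tilde C,\tilde V,\tilde v$ costs $\tilde O(mn^{\omega-1})$.

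For a dyadic interval $S=[j',j]$, put $\Lambda_S=\eta\sum_{j'\le h<j}\|\tilde r^h\|$. Lemma 6 and the Cauchy–Schwarz inequality, applied to each of the $O(\log m)$ interval lengths, give

$$\sum_S\Lambda_S=\tilde O(\sqrt m),\qquad\|d\|\le d_{\max}:=(32m\ell^7)^{1/2}\ \text{ at all times}.\tag{10}$$

Over the coordinates not refreshed inside $S$, the left sides of (7) sum to at most $d_{\max}\Lambda_S$. Hence there are $\tilde O(m)$ refreshes in all.

Maintain $v^j$, at $O(n)$ operations per refresh, and store the sums $X^j=\eta\sum_{h<j}v^h$. If $i$ was not refreshed strictly between two times $j'<j$, then

$$d_i(u_i^{j'}-u_i^j)=f_i^T\Delta,\qquad f_i=d_i(\tilde c_i,\tilde t_i),\quad\Delta=\bigl(X^j-X^{j'},\ \eta(j-j')\bigr).$$

Thus one coordinate can be evaluated or tested in $O(n)$ operations. This accounts for $\tilde O(mn)$ work. We give three ways to locate the coordinates satisfying (7).

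*First method.* Form the $m\times m$ matrix $\tilde C\tilde V$ at cost $\tilde O(m^2n^{\omega-2})$. Then $\tilde r^j$ and $u^j$ can be kept explicitly, with $O(m)$ operations per refresh and per iteration. Every coordinate can be tested on every dyadic interval. The further cost is $\tilde O(m^2)$.

*Second method.* Form $\tilde C^T\tilde C\tilde V$ at cost $\tilde O(mn^{\omega-1})$. Maintain $\|\tilde t^j\|^2$, $\tilde C^T\tilde t^j$ and $\tilde C^T\tilde Cv^j$, at $O(n)$ operations per refresh. They give $\|\tilde r^j\|^2$ in $O(n)$ operations, and hence numbers $\Lambda_S'\in[\Lambda_S,2\Lambda_S]$.

Keep the indices sorted by $d_i$, and test only those with $d_i\Lambda'_S>1$. There are at most $\|d\|_1\Lambda'_S\le2\sqrt m\,d_{\max}\Lambda_S$ of them. By (10), all tests together cost $\tilde O(m^{1.5}n)$.

*Third method.* We use a tree of sketches of the kind used in [5]. Choose independent uniform vectors $\pi_1,\dots,\pi_m\in\{\pm1\}^p$. For fixed $y$, the number $p^{-1}\|\sum_iy_i\pi_i\|^2$ lies between $\frac12\|y\|^2$ and $\frac32\|y\|^2$, except with probability $2e^{-p/24}$ [1].

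Place the indices at the leaves of a balanced binary tree. At each node store $\sum\pi_if_i^T$, summed over the leaves below it. This gives an estimate of $\sum(f_i^T\Delta)^2$ over those leaves in $O(pn)$ operations. A refresh alters $O(\log m)$ nodes.

The trajectory defined by (5) and (7) does not depend on the $\pi_i$. By a union bound, with $p=O(\log m)$ all estimates along it are valid with probability at least $1-m^{-\kappa}$.

For each $S$, descend from the root into the nodes whose estimate exceeds $1/2$, and test the leaves reached exactly. When the estimates are valid, no required index is missed. At each depth the number of nodes entered is at most

$$3\sum_i\min\{1,(f_i^T\Delta)^2\}\le3d_{\max}\Lambda_S+3\,(\text{number of refreshes inside }S).$$

Each refresh lies inside $O(\log m)$ dyadic intervals, and there are fewer than $2J$ such intervals altogether. By (10), the total cost is $\tilde O(mn)$. □

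**Theorem 2.** *For every constant $\kappa\ge1$ there is a constant $\kappa'$ with the following property. Let an instance be known to within $m^{-\kappa'}$. Suppose that the singular values of $C$ lie in $[m^{-\kappa},m^\kappa]$, that $G$ has a minimizer, and that $D(0)\le3m$. Then a vector $x$ of short numbers with $D(x)\le2m$ can be found with either guarantee of Lemma 7.*

**Proof.** Let $\bar v$ and $\bar t$ be the averages of $v^j$ and $t^j$ over $j<J$. Return $x=-\bar v/2$.

By convexity and Lemma 6, $\mathcal D(\bar t)\le2m/\ell$. The average of the $\tilde r^j$ is $-u^J/\ell^2$, and $\|u^J\|_\infty\le\ln(8m\ell)\le\ell$. The second inequality in (6) therefore gives $Cx=(\bar t+e)/2$ with $\|e\|_\infty\le2/\ell$. Since $\ell\ge128$, Lemma 3 yields $D(x)\le2m$. □

## 5. Selection of the precision and analysis of the recursion

We first bound the accuracy lost in a change of coordinates. The size of the weights plays no part in this bound, because (1) never divides by $\gamma_i$.

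**Lemma 8.** *There is an absolute constant $\alpha_0$ with the following property. Let $\mathcal I$ be normal, and let $N\ge\max\{m,2^k\}$ satisfy $1+\|x\|+\|T\|_F\le N$ and $\rho_i(x)\ge1/N$ for all $i$. If the instance $\tilde{\mathcal I}$ is within $\delta\le N^{-\alpha_0}$ of $\mathcal I$, then $\tilde{\mathcal I}[k,x,T]$ is defined and is within $N^{\alpha_0}\delta$ of $\mathcal I[k,x,T]$.*

*If $\tilde{\mathcal I}$, $x$ and $T$ have $O(p)$-bit dyadic entries, where $p\ge\log_2N$, then $\tilde{\mathcal I}[k,x,T]$ can be evaluated to within $2^{-p}$ in $\tilde O(mn^{\omega-1}p)$ bit operations.*

**Proof.** The entries of a normal instance are at most 2 in absolute value. Along the segment from $\mathcal I$ to $\tilde{\mathcal I}$, each $\rho_i(x)$ changes by $O(N^2\delta)$, and so stays above $1/(2N)$.

Each expression in (1) is a sum of $N^{O(1)}$ products of a bounded number of factors of size $N^{O(1)}$. The only divisors are $\rho_i(x)\ge1/(2N)$ and $\theta_i\ge1$. The only square roots are of numbers at least 1. All partial derivatives with respect to the data are therefore $N^{O(1)}$ along the segment, which proves the first statement.

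For the same reason, $O(p)$ working bits suffice for the evaluation. It consists of the product $CT$, which is $\lceil m/n\rceil$ square matrix products, and $O(mn)$ scalar operations. □

**Theorem 3.** *The numbers $M$ and $\alpha\ge\alpha_0+1$ can be chosen so that the following holds. Given a normal instance $\mathcal I$ to within $M^{-\alpha}$, a good 1-move for it can be found deterministically in $\tilde O(Q)$ bit operations. It can also be found, without error, in an expected $\tilde O(mn^{\omega-1})$ bit operations.*

**Proof.** Let $D$ and $\Psi$ refer to $G^{(1)}$. Begin with $x=0$ and $\beta=1$, and maintain $\beta D(x)\le3m$. Lemma 2 gives this initially. We stop when $\beta\ge3\cdot10^4m$.

Lemma 1(ii), applied at 0 and at $x$, shows that $(3m+2)^{-2}\le\rho_i(x)\le(3m+2)^2$. The definition of $D$ then bounds $\|Cx^*\|$ and $\|C(x-x^*)\|$, and hence $\|x\|$, by $m^{O(1)}$.

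Write $\mathcal I[1,x,I]=(C',\gamma',g')$. The instance

$$\bigl(\sqrt\beta\,C',\ \gamma'/\sqrt\beta,\ \beta g'\bigr)$$

has barrier $\beta G^{(1)}(x+y)$, up to a constant, and distance function $\beta D(x+y)$. It satisfies the hypotheses of Theorem 2 for an absolute constant $\kappa$. By Lemma 8 it can be computed to the required accuracy. Theorem 2 gives $y$ with $\beta D(x+y)\le2m$. Replace $x$ by $x+y$ and $\beta$ by $3\beta/2$.

After $O(\log m)$ rounds, $D(x)\le10^{-4}$, so $\Psi(x)\le3\cdot10^{-4}$. Apply Lemma 4 to the final $C'$ to obtain $T$ with $\|T^TC'^TC'T-I\|_F\le1/100$. Then $\|T^Tg'\|^2\le1.01\,\Psi(x)\le(1/50)^2$. Thus $\mathcal I[1,x,T]$ is normal with room to spare.

The bounds on the size and length of $(x,T)$ and on $1/\rho_i(x)$ involve only absolute constants. Choose $M=m^{O(1)}$ so that the entries are multiples of $1/M$, $1+\|x\|+\|T\|_F\le M/2$, and $\rho_i(x)\ge4/M$. Then choose $\alpha$ large enough for the accuracies required above. By Lemma 8, a large enough $\alpha$ also permits a numerical test that accepts every move with these margins and accepts only good moves.

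In the randomized version, stop an attempt if it exceeds its time bound, and test its result otherwise. For large enough $\kappa$, an attempt succeeds with probability at least $1/2$. Repeat until the test accepts. □

**Theorem 4.** *Let $k$ be a power of two, let $\mathcal I$ be normal, and let $\tilde{\mathcal I}$ have $O(k\log m)$-bit entries within $M^{-\alpha k}$ of those of $\mathcal I$. Then Advance returns a good $k$-move for $\mathcal I$. It uses $k$ applications of Theorem 3 and $\tilde O(mn^{\omega-1}k)$ further bit operations.*

**Proof.** We use induction on $k$, the case $k=1$ being Theorem 3. Let $k\ge2$ and $N=M^{k/2}$, so the input error is at most $N^{-2\alpha}$.

The instance passed on in Step 2 is within $N^{-\alpha}$ of $\mathcal I$. Hence $(x_1,T_1)$ is a good $(k/2)$-move for $\mathcal I$, and $\mathcal I_1=\mathcal I[k/2,x_1,T_1]$ is normal.

By Lemma 8, the instance passed on in Step 3 is within

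$$N^{\alpha_0-2\alpha}+\tfrac12N^{-\alpha}\le N^{-\alpha}$$

of $\mathcal I_1$. Hence $(x_2,T_2)$ is a good $(k/2)$-move for $\mathcal I_1$.

By (2), the move returned in Step 4 takes $\mathcal I$ to a normal instance. Its entries are multiples of $N^{-2}$. Its relative slacks are products of those of the two moves, and so are at least $N^{-2}$. Finally,

$$1+\|x_1+T_1x_2\|+\|T_1T_2\|_F\le(1+\|x_1\|+\|T_1\|_F)(1+\|x_2\|+\|T_2\|_F)\le N^2 .$$

It is therefore a good $k$-move.

Apart from its recursive calls, a call with parameter $k'\ge2$ costs $\tilde O(mn^{\omega-1}k')$ by Lemma 8. There are $k/k'$ such calls for each of the $\log_2k$ values of $k'$. □

It remains to check the two ends of the computation.

**Proof of Theorem 1.** We first construct the normal instance required in the initialization. Measure $x$ in units of $R$ and $\xi-U$ in units of $U$. At the origin, the constraint vectors divided by their slacks are

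$$(0,1)+\frac{(Ra_i,\,b_i)}{U-b_i},\qquad(\pm e_j,0),\qquad(0,1),\qquad(0,-(m+1)),$$

where the $e_j$ are the unit vectors of $\mathbb R^n$. Each displayed fraction has norm at most $1/(64m)$. Hence the vectors have a sum of norm at most $1/64$, and their norms sum to at most $5m$.

The initial weights lie in $[1,1+1/(400m)]$. The initial instance therefore has $\|g\|\le1/64+1/80\le1/32$. The singular values of its matrix lie in $[1,m^{O(1)}]$. Lemma 4 supplies a change of coordinates of norm at most $1.01$ that makes the instance normal. The entries of this normal instance can be computed to within $M^{-\alpha K}$ in $\tilde O(mn^{\omega-1}L)$ bit operations.

Theorems 3 and 4 now give the stated running times. They yield an interior point $(x,\xi)$ at which $\hat F$ has $\Psi\le1/90$. By Lemma 1, $\hat F(x,\xi)\le\min\hat F+1$.

Let $x^*$ again denote the minimizer of $F$, and write $F(x,\xi)=-\sum_iw_i\ln(s_i(x)+\xi)$. Up to a constant,

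$$\hat F(x,\xi)=\mu F(x,\xi)-\sum_j\ln\Bigl(1-\frac{x_j^2}{R^2}\Bigr)-\ln\frac{\nu\xi}U-\nu\ln\Bigl(1-\frac{(m+1)\xi}{(m+2)U}\Bigr).$$

At $(x^*,U/\nu)$ this expression is at most $\mu F(x^*)+n+2$. At our point, with $y=\nu\xi/U$, it is at least

$$\mu F(x,\xi)-\ln y+y/2\ge\mu F(x,\xi)+y/4-1 .$$

Consequently

$$\mu\bigl(F(x,\xi)-F(x^*)\bigr)+y/4\le n+4.\tag{11}$$

In particular, $F(x,\xi)-F(x^*)\le\epsilon/2$.

We next show that $\xi$ is negligible. Every $s_i(x)+\xi$ is at most $3U$, and $F(x^*)\le\sum_iw_i\ln2^B$ by hypothesis. Thus $F(x,\xi)-F(x^*)\ge-mWU$. Now (11) gives $y\le8\Sigma U$, that is, $\xi\le8\Sigma U^2/\nu$.

For any barrier with weights $v_i$, affine slacks $\sigma_i$ and minimizer $x'$, the vanishing of the gradient gives

$$\sum_iv_i\frac{\sigma_i(x'')}{\sigma_i(x')}=\sum_iv_i\qquad\text{for all }x''.\tag{12}$$

Apply this to $\hat F(\cdot,\xi)$, whose constraints in the first two rows of the table have total weight at most $\Sigma$. Take for $x''$ a point of $P$ with all slacks at least $2^{-B}$. It follows that $s_i(x')+\xi\ge2^{-B}/\Sigma$.

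Fixing $\xi$ does not increase $\Psi$, so Lemma 1(iv) and (ii) give $s_i(x)+\xi\ge2^{-B}/(3\Sigma)$. Hence

$$\frac{\xi}{s_i(x)+\xi}\le\frac{24\cdot2^B\Sigma^2U^2}{\nu}\le\frac1\Sigma\le\frac\epsilon{4mW}.$$

Thus $x$ is interior to $P$, and $F(x)-F(x,\xi)\le\epsilon/2$. Together with (11), this proves the theorem. □

## 6. Applications

As observed in [2], a heavy weight on the objective turns the weighted center into an approximate optimum of a linear program. Here the passage to an exact solution also fits within the bound on bit operations.

**Theorem 5.** *Let $A,b,q$ be integral, with no zero row in $A$, and let $P$ be bounded and full dimensional. Suppose an integer $L$ is given such that $m$, the entries of $q$, and all minors of $[A\ b]$ are at most $2^L$ in absolute value. Then $\max_{x\in P}q^Tx$ can be computed exactly by a deterministic algorithm in $\tilde O(QL)$ bit operations. The value and an optimal vertex can be computed, without error, in an expected $\tilde O(mn^{\omega-1}L)$ bit operations.*

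**Proof.** The coordinates of each vertex are fractions whose numerators and common denominator are at most $2^L$ in absolute value. The barycenter of $n+1$ affinely independent vertices has all slacks at least $2^{-L}/(n+1)$.

Add the redundant constraint $s_0(x)=q^Tx+2^L\|q\|_1+1\ge0$ with weight $W$, and give the other constraints weight 1. Theorem 1 applies with $B=O(L)$ and $\epsilon=1$.

By (12), the center $x^*$ is within $ms_0(x^*)/W$ of the optimal value. Also by (12), $F(x)-F(x^*)=\sum_iw_i(\lambda_i-1-\ln\lambda_i)$, where $\lambda_i=s_i(x)/s_i(x^*)$. The computed point therefore has $\lambda_0\ge1-\sqrt{2/W}$. For a suitable $W=2^{O(L)}$, its objective value is within $2^{-5L-3}$ of the optimum.

A fraction with denominator at most $2^L$ can be recovered from an approximation within $2^{-2L-2}$ by continued fractions, in $\tilde O(L)$ bit operations [23]. This gives the optimal value.

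For a vertex we use the isolation argument of Klivans and Spielman [15]. Let $Z=2^{3L+3}$, choose $q'$ uniformly from $\{1,\dots,Z\}^n$, and put $\hat q=2^{4L+2}Zq+q'$. Distinct values of an integral objective at vertices differ by at least $2^{-2L}$. Every vertex optimal for $\hat q$ is therefore optimal for $q$.

As a function of one coordinate $q'_j$, the optimal value for $\hat q$ is convex and piecewise linear. Its slopes are $j$th coordinates of vertices, so it has fewer than $2^{2L+2}$ breakpoints. Two optimal vertices can differ in coordinate $j$ only at a breakpoint. Since $n\le2^L$, the optimum is unique with probability at least $1/2$.

Solve the problem for $\hat q$, whose entries have $O(L)$ bits, to within $2^{-5L-3}$. Write the resulting point as a convex combination of vertices. If the optimum is unique, the other vertices have total coefficient at most $2^{-3L-3}$. Each coordinate is then within $2^{-2L-2}$ of that of the optimal vertex, and can be recovered.

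Check that the common denominator is at most $2^L$, that the point is feasible, and that it attains the optimal value for $q$. These checks cost $\tilde O(mnL)$.

To certify that the point is a vertex, check that its active rows have rank $n$ modulo a prime. Choose the prime at random from the first $2L$ primes. A nonzero minor has at most $L$ prime divisors, so a true vertex passes with probability at least $1/2$. The rank computation by block elimination costs $\tilde O(mn^{\omega-1})$. Repeat the attempt if any check fails. □

If the entries are bounded by $m^{O(1)}$, Hadamard's inequality allows $L=O(n\log m)$. An optimal vertex is then found in an expected $\tilde O(mn^\omega)$ bit operations. For $m=O(n)$ this is $\tilde O(n^{\omega+1})$, whereas $L$ matrix products at $L$-bit precision are charged $\tilde O(n^{\omega+2})$.

## 7. Conclusions

Scaling for the weighted analytic center can be organized so that only $O(K/k)$ changes of coordinates are made at precision $k\log m$, and all recentering is done on numbers of $O(\log m)$ bits. Under the hypotheses of Theorem 1, the expected cost of the whole computation is that of forming polylogarithmically many Hessians at full precision. We have not tried to minimize the logarithmic factors, and they are large.

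Two questions remain. In Theorem 1, randomness serves only to locate the coordinates satisfying (7), and a deterministic search of the same cost would reduce the bound in (b) to that in (a). It is also natural to ask for $\tilde O((mn+n^\omega)L)$ bit operations. This would require a way to avoid forming the product $CT$ in (1).
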